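\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{box}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\textbf{Sharp Efficiency Limits for Generalized\\ Hyperrectangular Prediction Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized hyperrectangles are prediction sets for $d$ outputs that assign each output a possibly disconnected set of values. We determine exactly how much they can improve on ordinary boxes when the conditional density $p$ is unimodal. If $p^{-1/N}$ is convex, the largest possible gain in expected size is the factor $\max\{1,d-N\}$. This holds at every marginal coverage level above one half, with size measured by mean side length or by the $d$-th root of the volume. Disconnected sets therefore gain nothing for log-concave laws and for many heavy-tailed laws, while the largest gain over all unimodal laws is exactly $d$. The proof rests on an inequality for product sets which, unlike the Rogers--Brascamp--Lieb--Luttinger inequality, needs no symmetry. We also find the worst-case loss of the density rectangularization of Alami and Ben Taieb: for log-concave outputs independent of the features, it is a factor $(1+o(1))\,d/\log(1/\alpha)$ per coordinate.
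\end{abstract}

\section{Introduction}

Conformal prediction (CP) equips any predictive model with sets of guaranteed marginal coverage \citep{vovk}. With several outputs, one must also choose the shape of these sets. \citet{alami} propose \emph{generalized hyperrectangles} (GHs), which are products of arbitrary subsets of the line. A GH can be read one output at a time, like a box, and its gaps may make it much smaller than a box. The same authors give a \emph{rectangularization} that converts a multivariate score or density into GH prediction sets. They show that the result lies inside the rectangular hull of the original conformal set, and they compare volumes experimentally.

Their work leaves two questions about efficiency. First, how much can the gaps save? For well-separated modes there is no limit, and for a single unimodal output they save nothing. The case that needs an answer is a unimodal law with several outputs. Second, how far can rectangularization be from the best GH? We give a sharp answer to each.

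\paragraph{Summary of contributions.}
(i) When $p^{-1/N}$ is convex, no valid GH method beats the best box predictor by more than a factor $\max\{1,d-N\}$ (Section~\ref{sec:lower}).
(ii) For log-concave laws, every single GH of probability $1-\alpha$ can be replaced by a box of at least that probability whose sides are at most $1/(1-\alpha)$ times as long (Section~\ref{sec:fixed}).
(iii) The factor in (i) is best possible for every $d$ and $N$, and is approached by split CP with two intervals per output (Section~\ref{sec:example}).
(iv) We find the worst-case loss of density rectangularization for log-concave laws, including its leading constant (Section~\ref{sec:rect}).

\section{Background and Notation}

\textbf{Setup and notation.}
Let $(X,Y)\in\mathcal X\times\R^d$ be the test pair, with $d\ge2$ and conditional density $p(\cdot\mid x)$. We assume that the law of $X$ has no atoms; appending an independent uniform feature achieves this. Sets and densities are Borel, $|H|$ is the Lebesgue measure of $H\subseteq\R$, and the subscript $-j$ omits coordinate $j$.

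A GH is a product $\cH=\prod_{j=1}^dH_j$ with all $|H_j|<\infty$, and we write $w(\cH):=(|H_1|,\dots,|H_d|)$. A \emph{box} is a GH whose factors are bounded intervals. The empty set counts as a box with $w=0$.

\paragraph{Coverage and size.}
A \emph{GH predictor} is a map $x\mapsto\cH(x)$ whose factors have measurable graphs. A \emph{GH procedure} may also depend measurably on data and randomness independent of $(X,Y)$. This includes every CP method that returns GHs from i.i.d.\ data. A predictor or procedure is \emph{valid} if $\PP(Y\in\cH(X))\ge1-\alpha$.

A \emph{size function} is a continuous, concave, nondecreasing map $\sigma:[0,\infty)^d\to[0,\infty)$ that is homogeneous of degree one and satisfies $\sigma(1,\dots,1)=1$. We write $\sigma(\cH)$ for $\sigma(w(\cH))$. The main examples are $\frac1d\sum_j|H_j|$ and $\vol(\cH)^{1/d}$. Our benchmark is
\[
\OPT:=\inf\big\{\E\,\sigma(\cB(X)):\ \cB\text{ is a valid predictor whose values are boxes}\big\}.
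\]
As for the unconstrained oracle of \citet{sadinle}, its conditional coverage may vary with $x$.

\section{Unimodal Densities and Related Work}

\paragraph{Degrees of unimodality.}
We grade unimodal densities on the concavity scale of \citet{borell}.

\begin{definition}
For $0<N<\infty$, let $\cP_N$ be the class of integrable $p:\R^d\to[0,\infty)$ such that $p^{-1/N}:\R^d\to(0,\infty]$ is convex. Let $\cP_\infty$ consist of the integrable log-concave functions. Let $\cP_0$ consist of the integrable $p\ge 0$ with convex superlevel sets, which we call unimodal.
\end{definition}

These classes shrink as $N$ grows. A Student density with $\nu$ degrees of freedom, restricted to any convex set, belongs to $\cP_{d+\nu}$. So does the Pareto density proportional to $(1+\sum_jy_j)^{-d-\nu}$ on the positive orthant.

\paragraph{Rearrangement inequalities.}
The closest earlier result concerns \emph{centrally symmetric} unimodal densities. For these, replacing each $H_j$ by a centered interval of the same length cannot lower the probability of $\cH$. This is a form of the inequality of \citet{rogers} and \citet{bll}; see \citet{pp}. Its proof slides all intervals toward the center of symmetry, which a skewed law does not have. \citet{cm} relax a different symmetry hypothesis, for sets of higher dimension. We know of no published comparison between GHs and boxes for general asymmetric unimodal laws.

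\paragraph{Efficient structured prediction sets.}
\citet{gao} compete with the best union of a fixed number of intervals for one output. \citet{gollapudi} seek a small vertex set inducing most of the weight of a finite hypergraph, a problem that includes discrete GHs. They obtain nested solutions that approximate both size and miscoverage. Our objective, coverage minus length, is a continuous version of their Lagrangian. Our question is what shape its good solutions have.

\paragraph{The threshold $N=d-1$.}
\citet{cdv} showed that the same value of $N$ separates densities with good and bad isoperimetry. Our example adapts their construction, a power-law density on a cone.

\paragraph{Proof techniques.}
Dividing the mass of a point among its coordinates comes from load balancing \citep{hajek,da}, and our iteration is an ascending auction in the spirit of \citet{bertsekas}. The sharing rule is the implicit normalization used for bandits by \citet{ab}. Passing to convex envelopes follows an idea of \citet{all}. Lemma~\ref{lem:slice} is a variant of an inequality of \citet{du}, proved by the quantile substitution of \citet{hm}. The new step is to show that this sharing rule preserves the concavity index of the density.

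\section{A Lower Bound for Generalized Hyperrectangles}
\label{sec:lower}

We first treat marginal coverage, and then coverage at a fixed feature vector. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Marginal Coverage}

Throughout, $\kappa:=\max\{1,d-N\}$.

\begin{theorem}
\label{thm:lower}
Let $N\in[0,\infty]$ and suppose that $p(\cdot\mid x)\in\cP_N$ for every $x$. For every $\alpha\in(0,1)$ and every size function, every valid GH procedure satisfies
\[
\E\,\sigma(\cH(X))\ \ge\ \frac{\OPT}{\max\{1,d-N\}} .
\]
\end{theorem}

For $N\ge d-1$, boxes are thus exactly optimal among GHs, whatever the skewness and dependence of the outputs. The theorem follows from an inequality for a single measure.

\begin{proposition}
\label{prop:key}
Let $N\in[0,\infty]$ and let $\mu$ have density $p\in\cP_N$. For every GH $\cH$ and every $\lambda\in(0,\infty)^d$,
\begin{equation}
\label{eq:key}
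\mu(\cH)-\lambda\cdot w(\cH)\ \le\ \sup_{\cB\text{ box}}\Big\{\mu(\cB)-\frac1\kappa\,\lambda\cdot w(\cB)\Big\}.
\end{equation}
\end{proposition}

Filling the gaps one coordinate at a time meets two obstacles. After restriction to disconnected sets in the other coordinates, a marginal need not be unimodal. Moreover, gaps in different coordinates may hide the same mass, while each gap adds to the length.

We therefore divide the mass at each point $y$ among $y_1,\dots,y_d$, according to \emph{bids} $b_j(y_j)$. An auction discards unprofitable values and leaves every remaining value of coordinate $j$ with mass density at least $\lambda_j$. We then replace the bids by their convex envelopes, which fills all gaps at once. A convexity argument shows that the values in the filled interval collect at least $\lambda_j/\kappa$ on average, with no mass counted twice.

\subsection{Coverage at a Fixed Feature Vector}
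\label{sec:fixed}

For $N>d$, a similar bound holds without trading coverage between feature vectors.

\begin{proposition}
\label{prop:fixed}
Let $N\in(d,\infty]$ and let the probability measure $\mu$ have a density in $\cP_N$. If a GH $\cH$ has $\mu(\cH)=\beta>0$, then some box $\cB=\prod_jB_j$ satisfies
\[
\mu(\cB)\ge\beta\qquad\text{and}\qquad |B_j|\le\beta^{-1-1/(N-d)}\,|H_j|\quad\text{for every }j.
\]
\end{proposition}

For a log-concave law at $90\%$ coverage, gaps therefore save at most $10\%$ per side, in every dimension. In terms of volume, $\log\vol(\cB)-\log\vol(\cH)\le d\log(1/\beta)$.

\section{A Matching Example}
\label{sec:example}

As soon as $N<d-1$, gaps can help, by exactly the amount that Theorem~\ref{thm:lower} allows.

\begin{theorem}
\label{thm:example}
Let $0\le N<d-1$, $\alpha\in(0,1/2)$, $K<d-N$ and $M<\infty$. There are a density $p\in\cP_N$ and a union $H$ of two intervals with the following properties, when $Y\sim p$ is independent of $X$:
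\begin{itemize}
\item[(a)] the GH $\cH=H^d$ satisfies $\PP(Y\in\cH)>1-\alpha$;
\item[(b)] $\OPT\ge K\,\sigma(\cH)$ for every size function;
\item[(c)] every single box of probability at least $1-\alpha$ has all its sides at least $M|H|$.
\end{itemize}
For split CP with the score $\max_j\operatorname{dist}(y_j,H)$, the expected size tends to $\sigma(\cH)$ as the calibration set grows.
\end{theorem}

The density lives on a thin cone along the diagonal and decreases away from the apex. The cross-sections grow fast enough that every marginal is bimodal, although the joint density is unimodal.

Theorems~\ref{thm:lower} and~\ref{thm:example} together show that the supremum of the gain over $\cP_N$ equals $\max\{1,d-N\}$. Part (c) shows that Proposition~\ref{prop:fixed} has no analogue, with any constant, for $N<d-1$.

\section{The Worst-Case Loss of Rectangularization}
\label{sec:rect}

\citet{alami} rectangularize a bounded density by setting
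\[
p_j^H(y_j):=\sup_{y_{-j}}p(y),\qquad p^H(y):=\min_jp_j^H(y_j).
\]
For $Y$ independent of $X$, their oracle set is $\prod_jH_j^\star$ with $H_j^\star:=\{p_j^H\ge c\}$, where $-\log c$ is the $(1-\alpha)$-quantile of $-\log p^H(Y)$. If $p$ is unimodal, every $H_j^\star$ is an interval, so this method realizes none of the gain in Theorem~\ref{thm:example}. It can also be far from optimal for log-concave laws, where intervals suffice.

\begin{theorem}
\label{thm:rect}
Let $\alpha\in(0,1)$, and let $Y$ be independent of $X$ with an upper semicontinuous log-concave density. For every valid GH procedure and every $j$,
\[
|H_j^\star|\ \le\ \frac{\big(\sqrt d+\sqrt{2\log(2/\alpha)}\big)^2}{\log(1/\alpha)}\ \E|H_j(X)| .
\]
Conversely, for every $K<(1-\alpha)^{1/d}/(1-\alpha^{1/d})$, there are such a density and a box $\prod_jB_j$ of probability $1-\alpha$ with $|H_j^\star|\ge K|B_j|$ for all $j$.
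\end{theorem}

For fixed $\alpha$, both constants equal $(1+o(1))\,d/\log(1/\alpha)$ as $d\to\infty$. The largest setting in the experiments of \citet{alami} is $d=14$ with $\alpha=0.1$. There, every side can be more than $6.5$ times too long, even when the true density is known.

\section*{Conclusion}

For unimodal laws, the value of disconnected coordinate sets is governed by one number, $\max\{1,d-N\}$. For log-concave laws the product shape leaves nothing to gain beyond boxes, while a better choice of box can improve on rectangularization by a factor linear in $d$.

Some limitations remain. The exact constant covers $\E\vol^{1/d}$ but not $\E\vol$. We do not know whether the factor in Proposition~\ref{prop:fixed} can be replaced by one, and that proposition does not cover $d-1\le N\le d$. Finally, the extremal laws are strongly dependent, so they describe the worst case and need not reflect typical data.

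\appendix
\section{Proofs}
\label{app:proofs}

We begin with three lemmas. In all three, $0<N\le d-1$, so that $\kappa=d-N$.

\begin{lemma}[Mass between two slices]
\label{lem:slice}
Let $\psi:[0,1]\times\R^{d-1}\to(0,\infty]$ be convex, with $\psi^{-N}$ bounded and of bounded support. Put $m(t):=\int\psi(t,y)^{-N}dy$. If $m(0),m(1)\ge\lambda>0$, then
\[
\int_0^1\min\{m(t),\lambda\}\,dt\ \ge\ \lambda/\kappa .
\]
\end{lemma}

\begin{proof}
Let $k:=d-1$ and $a(t,u):=\vol\{y:\psi(t,y)<u\}^{1/k}$. Then
\[
m(t)=N\int_0^\infty a(t,u)^ku^{-N-1}du .
\]
By the Brunn--Minkowski inequality, $a$ is concave on the convex set where it is positive. For $i\in\{0,1\}$, the function $a(i,\cdot)$ vanishes up to $\inf\psi(i,\cdot)>0$. Since $m(i)>0$, it is positive beyond that point, and hence continuous there. Define $u_i(r)$ for $r\in(0,1)$ by
\[
N\int_0^{u_i(r)}a(i,u)^ku^{-N-1}du=r\,m(i),
\]
and let $a_i:=a(i,u_i(r))$. Then $u_i$ is $C^1$ and $u_i'\ge\lambda u_i^{N+1}/(Na_i^k)$.

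Fix $t\in(0,1)$ and substitute $u=u_t(r):=(1-t)u_0(r)+tu_1(r)$ in the formula for $m(t)$. With $q:=(N+1)/d\le1$, concavity of $a$ and then H\"older's inequality give
\begin{align*}
\frac{m(t)}{\lambda}
&\ge\int_0^1\frac{\big((1-t)a_0+ta_1\big)^k\big((1-t)u_0^{N+1}a_0^{-k}+tu_1^{N+1}a_1^{-k}\big)}{u_t^{N+1}}\,dr\\
&\ge\int_0^1\frac{\big((1-t)u_0^q+tu_1^q\big)^d}{u_t^{N+1}}\,dr .
\end{align*}
Where $u_0\le u_1$, we have $(1-t)u_0^q+tu_1^q\ge u_1^{q-1}u_t$. The last integrand is then at least $(u_t/u_1)^{\kappa-1}\ge t^{\kappa-1}$. Where $u_0>u_1$, it is likewise at least $(1-t)^{\kappa-1}$. The number $\vartheta:=|\{r:u_0(r)\le u_1(r)\}|$ does not depend on $t$, and we have shown
\[
m(t)\ge\lambda\big(\vartheta t^{\kappa-1}+(1-\vartheta)(1-t)^{\kappa-1}\big).
\]
The right side is at most $\lambda$ and has integral $\lambda/\kappa$.
\end{proof}

For $\phi>0$ and bids $b\in\R^d$, let $\Theta(\phi,b)$ be the unique $v>\max_jb_j$ with $\sum_j(v-b_j)^{-N}=\phi^{-N}$. Define the \emph{shares}
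\[
\omega_j(\phi,b):=(\Theta(\phi,b)-b_j)^{-N},\qquad \omega_j(\infty,b):=0 .
\]
They are nonnegative and sum to $\phi^{-N}$.

\begin{lemma}[Sharing rule]
\label{lem:share}
The function $\Theta$ is convex, continuous, and nondecreasing in each argument. The share $\omega_j$ is nondecreasing in $b_j$ and nonincreasing in each other bid. If $b_i>b_j$, then $\omega_j\le(b_i-b_j)^{-N}$.
\end{lemma}

\begin{proof}
We have $\Theta(\phi,b)\le v$ exactly when $v>\max_jb_j$ and $(\sum_j(v-b_j)^{-N})^{-1/N}\ge\phi$. A power mean with negative exponent is concave and increasing on the positive orthant. Hence $\Theta$ is nondecreasing and has a convex epigraph. Being finite and convex on an open set, it is continuous. The identity $\Theta(\phi,b)-b_j=\Theta(\phi,b-b_j\mathbf 1)$ gives the monotonicity of the shares. The last claim follows from $\Theta>b_i$.
\end{proof}

Now let $\mu$ have a bounded density $p=\phi^{-N}$ of bounded support. Consider a GH $\cH$ with bid functions $b_i:H_i\to[0,\infty)$. The \emph{load} collected by a value $z$ of coordinate $j$ when it bids $u$ is
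\[
L_j(z,u;\cH,b):=\int_{\prod_{i\ne j}H_i}\omega_j\big(\phi(z,y_{-j}),(u,b_{-j}(y_{-j}))\big)\,dy_{-j},
\]
where $z$ and $u$ occupy position $j$. Loads are uniformly bounded. They are continuous and nondecreasing in $u$, and nonincreasing in the other bids.

\begin{lemma}[Auction]
\label{lem:auction}
For every GH $\cH$ there are sets $A_j\subseteq H_j$ and Borel bids $b_j:A_j\to[0,\infty)$ such that $\cA:=\prod_jA_j$ satisfies
\begin{gather}
\mu(\cA)-\lambda\cdot w(\cA)\ge\mu(\cH)-\lambda\cdot w(\cH),\label{eq:trim}\\
L_j(z,b_j(z);\cA,b)\ge\lambda_j\qquad\text{for all $j$ and all $z\in A_j$.}\label{eq:load}
\end{gather}
\end{lemma}

\begin{proof}
Start from $b^0:=0$. Write $L_j^m(z,u):=L_j(z,u;\cH,b^m)$ and set
\[
b_j^{m+1}(z):=\min\Big\{m+1,\ \inf\{u\ge0:L_j^m(z,u)\ge\lambda_j\}\Big\},\qquad z\in H_j,
\]
with $\inf\emptyset=\infty$. These functions are Borel. By induction, $b^{m+1}\ge b^m$ and $L_j^{m+1}\le L_j^m$. Continuity in $u$ then gives
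\begin{equation}
\label{eq:cap}
L_j^{m+1}(z,b_j^{m+1}(z))\le L_j^m(z,b_j^{m+1}(z))\le\lambda_j\qquad\text{whenever }b_j^{m+1}(z)>0 .
\end{equation}
Let $b_j:=\lim_mb_j^m$, $A_j:=\{b_j<\infty\}$ and $E_j:=H_j\setminus A_j$.

At a point $y\in\cH\setminus\cA$, some bid tends to infinity. By Lemma~\ref{lem:share}, the shares of the coordinates with $y_j\in A_j$ tend to zero. The total share of those with $y_j\in E_j$ therefore tends to $p(y)$. By dominated convergence,
\[
\mu(\cH\setminus\cA)=\lim_m\sum_j\int_{E_j}L_j^m(z,b_j^m(z))\,dz\le\sum_j\lambda_j|E_j| .
\]
The inequality uses the reverse Fatou lemma and \eqref{eq:cap}, which applies to each $z\in E_j$ for large $m$. This proves \eqref{eq:trim}.

Now let $z\in A_j$. For large $m$ we have $b_j^{m+1}(z)<m+1$, so
\[
L_j^m(z,b_j(z))\ge L_j^m(z,b_j^{m+1}(z))\ge\lambda_j .
\]
The integrand of $L_j^m(z,b_j(z))$ tends to zero wherever some $y_i\in E_i$. Elsewhere it tends to the integrand of $L_j(z,b_j(z);\cA,b)$. Dominated convergence proves \eqref{eq:load}.
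\end{proof}

\paragraph{Proof of Proposition~\ref{prop:key}.}

\emph{Step 1: reductions.}
Since $\cP_N\subseteq\cP_{d-1}$ for $N\ge d-1$, we may assume $N\le d-1$. Replace $p$ by $\min\{p,M\}\mathbf 1_{[-M,M]^d}$ and $H_j$ by $H_j\cap[-M,M]$. This preserves the class and cannot increase the right side of \eqref{eq:key}, while the left side converges as $M\to\infty$. So we may work with the truncated objects.

Suppose first that $N>0$, and take $\cA$ and $b$ from Lemma~\ref{lem:auction}. If some $|A_j|=0$, the left side of \eqref{eq:key} is at most zero by \eqref{eq:trim}, and the empty box suffices. Assume from now on that all $|A_j|>0$.

\emph{Step 2: convexifying the bids.}
Let $B_j:=\conv A_j$ and $\cB:=\prod_jB_j$. For a finite set $S\subseteq A_j$, let $g_j^S$ be the convex envelope of $b_j|_S$. It is defined on $\conv S$, and its graph is a chain of segments joining points $(z,b_j(z))$ with $z\in S$. Put $g_j:=\inf_Sg_j^S$. This function is finite, nonnegative and convex on $B_j$, and $g_j\le b_j$ on $A_j$.

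Write $\Lambda_j(z,u):=L_j(z,u;\cB,g)$. In passing from $(\cA,b)$ to $(\cB,g)$, the domain has grown and the competing bids have fallen. Hence \eqref{eq:load} gives $\Lambda_j(z,b_j(z))\ge\lambda_j$ for all $z\in A_j$.

Let $(z_t,u_t)$, $t\in[0,1]$, affinely parametrize one segment of the graph of $g_j^S$. Define
\[
\psi(t,y_{-j}):=\Theta\big(\phi(z_t,y_{-j}),(u_t,g_{-j}(y_{-j}))\big)-u_t ,
\]
with $\psi:=\infty$ where $\phi=\infty$ or $y_{-j}\notin\prod_{i\ne j}B_i$. The functions $\phi$ and $g_i$ are convex, $\Theta$ is convex and nondecreasing, and $u_t$ is affine. Therefore $\psi$ is convex. Also $\psi^{-N}\le p(z_t,y_{-j})$, and $\int\psi^{-N}dy_{-j}=\Lambda_j(z_t,u_t)$ is at least $\lambda_j$ at $t=0$ and $t=1$. Applying Lemma~\ref{lem:slice} to each segment and summing gives
\[
\int_{\conv S}\min\{\Lambda_j(z,g_j^S(z)),\lambda_j\}\,dz\ \ge\ \frac{\lambda_j}{\kappa}\,|\conv S| .
\]
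Choose finite sets $S_1\subseteq S_2\subseteq\cdots$ such that $g_j^{S_m}\to g_j$ at every rational interior point of $B_j$. On the interior of $B_j$, the decreasing limit is convex and hence continuous, so it equals $g_j$. With $\ell_j(z):=\Lambda_j(z,g_j(z))$, bounded convergence yields
\begin{equation}
\label{eq:avg}
\int_{B_j}\min\{\ell_j,\lambda_j\}\ \ge\ \frac{\lambda_j}{\kappa}\,|B_j| .
\end{equation}

\emph{Step 3: counting the mass in the gaps.}
Under the bids $g$, the shares at $y\in\cB$ sum to $p(y)$. Moreover, $y_j\notin A_j$ implies $y\notin\cA$. By \eqref{eq:avg},
\[
\mu(\cB)-\mu(\cA)\ \ge\ \sum_j\int_{B_j\setminus A_j}\min\{\ell_j,\lambda_j\}\ \ge\ \sum_j\lambda_j\Big(\frac{|B_j|}{\kappa}-|A_j|\Big).
\]
Together with \eqref{eq:trim}, this proves \eqref{eq:key} for $N>0$.

\emph{Step 4: the case $N=0$.}
For $0<\tau<1$, let $\phi_\tau$ be the supremum of the affine minorants of $p^{-1/\tau}$, and let $p_\tau:=\phi_\tau^{-\tau}$. Then $p\le p_\tau\le M\mathbf 1_{[-M,M]^d}$ and $p_\tau\in\cP_\tau$.

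Almost every $y$ avoids the boundaries of all the convex sets $\{p>c\}$ with $c>0$ rational. Fix such a $y$ and a rational $c>p(y)$. By separation, some affine $f$ satisfies $f(y)>0$, $f\le0$ on $\{p>c\}$, and $f\le1$ on $[-M,M]^d$. Then $c^{-1/\tau}f\le p^{-1/\tau}$ everywhere, so $p_\tau(y)\le c\,f(y)^{-\tau}\to c$ as $\tau\downarrow0$. Thus $p_\tau\to p$ almost everywhere and in $L^1$. Inequality \eqref{eq:key} holds for $p_\tau$ with constant $d-\tau$, and hence with constant $d$. Letting $\tau\downarrow0$ completes the proof.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $S(c)$ be the infimum of the expected size over box predictors with coverage at least $c$. It is nondecreasing, and finite for $c<1$. It is also convex. Indeed, take two box predictors of finite expected size and $t\in[0,1]$. The law of $X$ has no atoms, so Lyapunov's convexity theorem gives a subset of $\mathcal X$ carrying the fraction $t$ of both coverages and both expected sizes. Use the first predictor on this subset and the second elsewhere.

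Let $\gamma\ge0$ be a subgradient of $S$ at $1-\alpha$. Every box predictor satisfies
\begin{equation}
\label{eq:support}
\E\,\sigma(\cB(X))\ge\OPT+\gamma\big(\PP(Y\in\cB(X))-(1-\alpha)\big).
\end{equation}
If $\gamma=0$, the empty predictor shows that $\OPT=0$, so assume $\gamma>0$.

Fix a GH predictor and $\varepsilon>0$, and let $\mu_x$ be the law of $Y$ given $X=x$. We claim that for each $x$ some box $\cB$, empty or with rational endpoints, satisfies
\begin{equation}
\label{eq:pointwise}
\sigma(\cB)-\gamma\mu_x(\cB)\ \le\ \kappa\,\sigma(\cH(x))-\gamma\mu_x(\cH(x))+\varepsilon .
\end{equation}
If some $|H_j(x)|=0$, take the empty box. Otherwise $\sigma$ has a supergradient $a\ge0$ at $w(\cH(x))$. By homogeneity, $\sigma(v)\le a\cdot v$ for all $v$, with equality at $w(\cH(x))$. Apply Proposition~\ref{prop:key} with $\lambda_j=\kappa(a_j+\varepsilon')/\gamma$ for a small $\varepsilon'>0$, and round the endpoints. This proves the claim.

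Let $\cB(x)$ be the first box satisfying \eqref{eq:pointwise} in a fixed enumeration; this choice is measurable. Integrate over $x$, use \eqref{eq:support}, and let $\varepsilon\downarrow0$:
\[
\kappa\,\E\,\sigma(\cH(X))\ge\OPT+\gamma\big(\PP(Y\in\cH(X))-(1-\alpha)\big).
\]
For a procedure, apply this inequality conditionally on its data and randomness, and average. Validity makes the last term nonnegative.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
The point $(\beta,w(\cH))$ lies in the closed convex hull of
\[
\{(c,v):\ c\le\mu(\cB)\text{ and }v\ge w(\cB)\text{ for some box }\cB\}.
\]
Otherwise, separation gives $a\ge0$ and $\lambda\ge0$ with
\[
a\beta-\lambda\cdot w(\cH)>\sup_\cB\{a\mu(\cB)-\lambda\cdot w(\cB)\}\ge0 .
\]
This forces $a>0$. Increasing each $\lambda_j$ slightly then contradicts \eqref{eq:key} with $\kappa=1$.

So for each $\varepsilon\in(0,\beta/2)$ there are finitely many boxes $\cB^i$ and probabilities $\pi_i$ such that, with $\mu_i:=\mu(\cB^i)$,
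\[
\bar\mu:=\sum_i\pi_i\mu_i\ge\beta-\varepsilon,\qquad \sum_i\pi_i|B_j^i|\le|H_j|+\varepsilon\quad\text{for all }j .
\]
Suppose $N<\infty$, and put $\nu:=N-d$ and $r:=1+1/\nu$. Jensen's inequality gives $Z:=\sum_i\pi_i\mu_i^r\ge\bar\mu^r$. Let $t_i:=\pi_i\mu_i^r/Z$, and discard the indices with $t_i=0$. The Minkowski sum $\cB:=\sum_it_i\cB^i$ is a box with sides at most $(|H_j|+\varepsilon)/\bar\mu^r$.

By the theorem of \citet{borell}, $\mu^{-1/\nu}$ is convex under Minkowski averages when the density lies in $\cP_{d+\nu}$. Hence
\[
\mu(\cB)^{-1/\nu}\le\sum_it_i\mu_i^{-1/\nu}=\bar\mu/Z\le\bar\mu^{-1/\nu},
\]
so $\mu(\cB)\ge\beta-\varepsilon$. These boxes have bounded sides and mass at least $\beta/2$, so they stay in a bounded region. A subsequential limit as $\varepsilon\downarrow0$ is the required box. For a log-concave density, take a further subsequential limit as $N\to\infty$.\hfill$\square$

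\paragraph{Proof of Theorem~\ref{thm:example}.}
We may assume $N>0$, since $\cP_0$ contains $\cP_N$ for arbitrarily small $N$.

\emph{Step 1: the density.}
Fix $\rho\in[1/2,1-\alpha)$ and put $\varepsilon:=(1-\alpha-\rho)/(1-\rho)\in(0,1)$. For small $\delta>0$, consider the convex set
\begin{equation}
\label{eq:cone}
C_\delta:=\{y:\ 0\le y_1\le1,\ \ y_1\le y_j\le(1+\delta)y_1\text{ for }j\ge2\}.
\end{equation}
Let $p(y)\propto(h+(y_1-\delta)_+)^{-N}\mathbf 1_{C_\delta}(y)$ with $h>0$, so that $p\in\cP_N$. On $[0,1]$, the density of $Y_1$ is
\[
s^{d-1}(h+(s-\delta)_+)^{-N}/Z(h).
\]
The normalizer $Z$ is continuous, with $Z(\delta)\le1/\kappa$ and $Z(0+)=\infty$. We can therefore choose $h\in(0,\delta)$ with $1/Z(h)=(1-\rho)\kappa$. As $\delta\downarrow0$, the density of $Y_1$ then tends to $(1-\rho)\kappa s^{\kappa-1}$, uniformly on compact subsets of $(0,1]$. Hence there is $\eta=\eta(\delta)\ge\delta$ with $\eta\to0$ and
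\begin{equation}
\label{eq:tail}
\big|\PP(Y_1>s)-(1-\rho)(1-s^\kappa)\big|\le\eta\qquad\text{for all }s\in[\eta,1].
\end{equation}

\emph{Step 2: a small GH.}
Define $s_0$ by $(1-\rho)(1-s_0^\kappa)=(1-\rho)\varepsilon+3\eta$, and let $H:=[0,2\eta]\cup[s_0,1+\eta]$. For small $\delta$, \eqref{eq:tail} gives
\[
\PP(Y\in H^d)\ge\PP(Y_1\le\eta)+\PP(Y_1>s_0)\ge\rho+(1-\rho)\varepsilon+\eta>1-\alpha .
\]
This is (a). Moreover, $\sigma(H^d)=|H|\to1-(1-\varepsilon)^{1/\kappa}$ as $\delta\downarrow0$.

\emph{Step 3: boxes are large.}
Let a box $\cB$ have shortest side $v$, so that $\sigma(\cB)\ge v$. The event $Y\in\cB$ confines $Y_1$ to an interval of length at most $v+\eta$. If this interval lies in $(\eta,\infty)$, its probability is at most $1-\rho+\eta\le\rho+\eta$. Otherwise it lies in $(-\infty,v+2\eta]$. In both cases \eqref{eq:tail} gives
\[
\PP(Y\in\cB)\le\rho+(1-\rho)\min\{1,v+2\eta\}^\kappa+\eta .
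\]
A single box of probability at least $1-\alpha$ thus has $v\ge\varepsilon^{1/\kappa}-o(1)$. For a valid box predictor, use $\min\{1,z\}^\kappa\le z$ and average over $X$. This gives $\OPT\ge\varepsilon-o(1)$.

As $\rho\uparrow1-\alpha$, we have $\varepsilon\downarrow0$ and
\[
\frac{\varepsilon}{1-(1-\varepsilon)^{1/\kappa}}\to\kappa,\qquad
\frac{\varepsilon^{1/\kappa}}{1-(1-\varepsilon)^{1/\kappa}}\to\infty .
\]
Choosing first $\rho$ and then $\delta$ proves (b) and (c).

Finally, the score $\max_j\operatorname{dist}(Y_j,H)$ is bounded, and by (a) it vanishes with probability greater than $1-\alpha$. The conformal quantile is therefore bounded and equals zero with probability tending to one. This proves the last claim.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:rect}.}
Fix $j$, let $F$ be the distribution function of $Y_j$, and put $L:=\log(1/\alpha)$. By Pr\'ekopa's theorem, the density $f$ of $Y_j$ and the functions $F$ and $1-F$ are log-concave.

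\emph{Step 1: the competitor.}
Since $f$ is unimodal, there are an interval $I$ of probability $1-\alpha$ and a level $\lambda>0$ with $f\ge\lambda$ on $I$ and $f\le\lambda$ outside $I$, almost everywhere. Hence $\PP(Y_j\in H)-\lambda|H|\le1-\alpha-\lambda|I|$ for every set $H$. Averaging shows that $\E|H_j(X)|\ge|I|$ for every valid procedure.

\emph{Step 2: a tail estimate.}
We claim that for every $D\ge L$,
\begin{equation}
\label{eq:spread}
F(x_-)\ge e^{-D}\ \text{ and }\ 1-F(x_+)\ge e^{-D}\quad\Longrightarrow\quad x_+-x_-\le|I|\,D/L .
\end{equation}
For $u\in(0,\alpha)$, let $l<z<r$ be the quantiles of $F$ at levels $u$, $u/\alpha$ and $u+1-\alpha$. The nonnegative convex function $-\log(1-F)$ increases by exactly $L$ between $z$ and $r$. It is therefore at least $L(x-z)/(r-z)$ for $x\ge r$, which gives $x_+-z\le(r-z)D/L$. The same argument for $-\log F$ gives $z-x_-\le(z-l)D/L$. By continuity of the quantile function, the infimum of $r-l$ over $u$ is at most $|I|$. This proves \eqref{eq:spread}.

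\emph{Step 3: the rectangularized set.}
The superlevel sets of $p$ at positive levels are compact and convex. So $H_j^\star=[a_-,a_+]$ is the $j$-th projection of $\{p\ge c\}$. The definition of $c$ and the bound $p\le p^H$ give $\PP(p(Y)\le c)\ge\alpha$. Let $q_-$ and $q_+$ be the quantiles of $F$ at levels $\alpha/2$ and $1-\alpha/2$. Then $G:=\{y:p(y)\le c,\ y_j\ge q_-\}$ has probability at least $\alpha/2$.

Choose $y^*$ with $p(y^*)\ge c$ and $y_j^*=a_+$, and let $t\in(0,1)$. The map $y\mapsto(1-t)y+ty^*$ has Jacobian $(1-t)^d$. By unimodality, it does not decrease the density at points of $G$. Therefore
\[
1-F\big((1-t)q_-+ta_+\big)\ge(1-t)^d\alpha/2 ,
\]
and symmetrically $F((1-t)q_++ta_-)\ge(1-t)^d\alpha/2$.

Apply \eqref{eq:spread} to these two points with $D=d\log\frac1{1-t}+\log\frac2\alpha$, and to $q_\pm$ with $D=\log\frac2\alpha$. Adding the two bounds and using $\log\frac1{1-t}\le\frac t{1-t}$, we obtain
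\[
a_+-a_-\ \le\ \frac{|I|}{L}\Big(\frac d{1-t}+\frac{2\log(2/\alpha)}t\Big).
\]
The minimum of the bracket over $t$ is $(\sqrt d+\sqrt{2\log(2/\alpha)})^2$. With Step~1, this proves the upper bound.

\emph{Step 4: the example.}
Let $p(y)\propto e^{-\delta y_1}\mathbf 1_{C_\delta}(y)$, with $C_\delta$ as in \eqref{eq:cone}. As $\delta\downarrow0$, the distribution function of $Y_1$ tends to $s^d$ on $[0,1]$. The nonempty superlevel sets of $p$ at positive levels are $sC_\delta$ with $s\le1$. The oracle set thus has the form $[0,s]\times[0,(1+\delta)s]^{d-1}$ with $\PP(Y_1\le s)\ge1-\alpha$. All its sides are at least $(1-\alpha)^{1/d}-o(1)$.

Now let $s'$ be the $\alpha$-quantile of $Y_1$. The box $[s',1+\delta]^d$ has probability $1-\alpha$, and its side tends to $1-\alpha^{1/d}$. Taking $\delta$ small completes the proof.\hfill$\square$

\end{document}
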